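\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathsf A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Sol}{\mathsf S}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dpol}{d_{\mathrm{pol}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\mo}{\operatorname{mo}}
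\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp Low-Temperature Conditioning of Exploratory Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how an entropy-regularized time-inconsistent equilibrium amplifies model
errors at small temperature $\tau$, for bounded data and an uncontrolled, uniformly
elliptic, H\"older diffusion matrix.  Wu bounded the amplification by $e^{C/\tau^2}$
and asked whether a state-dependent model attains this rate.  We show that no fixed
model in Wu's class does.  Suppose the payoffs have a parabolic modulus $\omega$ in the
reference variables, with $\omega(s)/s^2$ nonincreasing, and with $\omega(s)\ge s$ for
$s\le1$ if the criterion is nonlinear in an expectation.  Then the amplification is at
most $Ce^{C/\ell^2}$, where $\ell\omega(\ell)=\tau$.  For each such modulus vanishing at
zero, a fixed two-action model attains the order $\ell^{-2}$ of the exponent.  This order
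is $\tau^{-2/(1+\gamma)}$ for $\omega(s)=s^\gamma$, $0<\gamma\le2$.  The estimate also
gives a delta method in which the temperature decreases logarithmically with the sample
size.

For tied translation-invariant models with an unstable scaling limit, we find the exact
constant in the exponent and show that it determines a nonlinear and a local minimax
threshold.  In Wu's trigonometric model, every nonzero feedback matrix has exponential
susceptibility to state-dependent reward errors, including acyclic and negative definite
matrices.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In exploratory stochastic control the agent randomizes its action and receives an entropy
bonus with weight $\tau$, so that the optimal policy is a Gibbs law
\cite{WangZariphopoulouZhou,TangZhangZhou}.  For time-consistent problems, this
regularization makes the optimal feedback Lipschitz stable under changes of the
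coefficients \cite{ReisingerZhang}.  Such stability matters when the coefficients are
learned from data.

When preferences depend on the time and state from which the future is viewed, optimality
is replaced by equilibrium between successive selves \cite{Yong,BKM}.  Huang, Yu, and
Zhang \cite{HuangYuZhang} derived the corresponding exploratory equilibrium HJB (EEHJB)
system and solved it at fixed temperature.  Wang, Yu, Zhang, and Zhou
\cite{WangYuZhangZhou} proved temperature-uniform a priori bounds in an infinite-horizon
problem and passed to the limit $\tau\downarrow0$.

Our starting point is the work of Wu \cite{Wu} on the conditioning of this system.
Assuming a temperature-uniform bound on the equilibria being compared,
\cite[Theorem~4.4]{Wu} shows that a model error is amplified by at most
$Ce^{C/\tau^2}$.  The examples there reach $e^{c/\tau}$, and it is left open whether
state dependence can produce the larger rate.  That paper also proves a delta method
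for finitely many parameters at fixed $\tau$.  In a trigonometric model with feedback
matrix $K\ge0$, it finds a polynomial response to spatially homogeneous perturbations
when the graph of $K$ is acyclic, and an exponential response when it has a cycle.

We obtain the correct order of the exponent by using the optimality of the later selves.
A small change in the policy of one self has no first-order effect on that self's own
payoff.  Its first-order effect on an earlier self is therefore proportional to the
disagreement between the two.  Suppose that selves at parabolic distance $s$ disagree by
at most $\omega(s)$.  Over a time $\ell^2$, the gradient of the heat kernel contributes a
factor $\ell$, the disagreement $\omega(\ell)$, and the Gibbs map $1/\tau$.  Errors can
thus double only after a time of order $\ell_\tau^2$, where
\[
 \ell_\tau\,\omega(\ell_\tau)=\tau .
\]
Theorem~\ref{thm:stability} gives the resulting bound $Ce^{C/\ell_\tau^2}$, for bounded
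data and an uncontrolled, uniformly elliptic, H\"older diffusion matrix.  No bound on the
equilibria is assumed, and the modulus (Definition~\ref{def:modulus}) is required of only
one of the two models.  Theorem~\ref{thm:optimal} shows that, for every modulus vanishing
at zero, one fixed model has a response of at least $e^{c/\ell_\tau^2}$ at all small
temperatures.  The main cases are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Dependence on the reference variables & $\omega(s)$ & Sharp order of the exponent\\
\midrule
uniformly continuous (mild class of \cite{Wu}) & $o(1)$ & $o(\tau^{-2})$\\
$\gamma$-H\"older (classical class of \cite{Wu}) & $s^\gamma$ & $\tau^{-2/(1+\gamma)}$\\
Lipschitz & $s$ & $\tau^{-1}$\\
time only, Lipschitz, linear criterion & $s^2$ & $\tau^{-2/3}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, Wu's question has a negative answer.  Within the class of \cite{Wu}, the
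rate $e^{c/\tau^2}$ is reached only by models that change with $\tau$.  The same estimate
controls the second-order remainder.  It yields a delta method for function-valued model
estimators along schedules with $\ell_{\tau_n}^{-2}\le c_0\log n$.

For tied translation-invariant models with an unstable scaling limit, we identify the
constant in the exponent through a dispersion relation.  The same constant gives, on the
logarithmic scale, the smallest error in a fixed finite-dimensional family that changes
the policy by order one.  For the trigonometric model of \cite{Wu}, the derivative of the
equilibrium with respect to the model has norm
\[
 \exp\bigl\{(v\,\mathfrak s(K)\,T+o(1))/\tau\bigr\},
 \qquad\text{and}\qquad \mathfrak s(K)>0\ \text{ for every }K\ne0 .
\]
Here $v$ is the variance of the reference action law.  Thus an acyclic graph gives no
protection against state-dependent errors.  A single edge of unit weight has the root-$n$
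boundary $n^{-1/4}$ for the homogeneous perturbations of \cite{Wu}.  For a fixed analytic
family of state-dependent perturbations, its critical temperature is $vT/(2\log n)$.

The cancellation we use is a form of the envelope theorem.  Desmettre \cite{Desmettre}
exploits the same first-order condition, as a nilpotence identity, to prove convergence of
discrete-time equilibria for smooth, strongly concave, unregularized problems.  Regularity
in the reference variable is a known means of controlling diagonal terms \cite{LeiPun}.
Neither work concerns temperature dependence.  Our lower bounds adapt the method of
invariant cones and increasing quadratic forms \cite{Wojtkowski}, Oskolkov's choice of
lacunary scales \cite{Oskolkov}, and the passage from linear to nonlinear instability of
Guo and Strauss \cite{GuoStrauss}.

Section~\ref{sec:model} sets up the system.  Section~\ref{sec:stability} proves the
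stability estimate and the delta method, and Section~\ref{sec:optimal} proves optimality.
Section~\ref{sec:exact} computes exact rates and thresholds.

\section{The EEHJB system and its reference modulus}\label{sec:model}

Let $T>0$ and $\cQ=[0,T]\times\R^d$, with the parabolic distance
$\rho((t,x),(t',x'))=|t-t'|^{1/2}+|x-x'|$.  A self is labelled by its reference point
$p=(\vartheta,y)\in\cQ$.  The symbol $D$ applied to a function of $(t,x)$ is the gradient
in $x$, with any label $p$ frozen.  The action space $\A$ is compact metric and carries a
probability measure $\mu$.  For a signed measure $\nu$ on $\A$ we write
$\nu(k)=\int k\,d\nu$ and $\|\nu\|_\TV=|\nu|(\A)$.  All suprema are pointwise suprema.
For a function $k$ of $(t,x)$, and possibly of $a\in\A$, put
\[
 \|k\|_\lambda=\sup e^{-\lambda(T-t)}|k|.
\]

\begin{assumption}[Known data]\label{ass:data}
The matrix $\sigma\sigma^\top(t,x)$ is bounded, uniformly elliptic, and uniformly H\"older
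continuous.  The discount kernel $\delta$ is Lipschitz on $[0,T]$ with $\delta(0)=1$.  The
function $G:\cQ\times\R\to\R$ is Borel and $C^3$ in its last variable $z$, and
$G_z,G_{zz},G_{zzz}$ are bounded when $z$ is bounded.
\end{assumption}

This assumption is in force throughout.  A \emph{model} $M=(b,r,F,h)$ consists of jointly
Borel functions $b(t,x,a)\in\R^d$, $r_p(t,x,a)$ for $t\ge\vartheta$, $F_p(x)$, and $h(x)$,
with
\[
 \|M\|:=\sup|b|+\sup|r|+\sup_p\|F_p\|_{C_b^1}+\|h\|_{C_b^1}<\infty .
\]

Let $P_{t,s}$ be the evolution family of $\frac12\operatorname{tr}(\sigma\sigma^\top D^2)$.
Its kernel $\Gamma$ has integral one in $x'$ and satisfies
\begin{equation}\label{eq:gauss}
 |D^j\Gamma(t,x;s,x')|\le C(s-t)^{-(d+j)/2}e^{-c|x'-x|^2/(s-t)},\qquad j=0,1;
\end{equation}
see \cite[Chapter~1, Section~6]{Friedman}.  For bounded Borel $B,f$ and $g\in C_b^1$, let
$u=\Sol_B(f;g)$ denote the solution, bounded and with bounded gradient, of
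\begin{equation}\label{eq:mild}
 u(t)=P_{t,T}g+\int_t^TP_{t,s}(B\cdot Du+f)(s)\,ds .
\end{equation}
This is the mild form of the backward equation with drift $B$, source $f$, and terminal
value $g$.

\begin{lemma}[Weighted parabolic estimate]\label{lem:weighted}
Let $|B|\le R$.  There are $\lambda_0\ge1$ and $C$, depending only on $R$, $T$, and
$\sigma$, such that the following hold on every strip $[t_0,T]\times\R^d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Equation \eqref{eq:mild} has a unique solution, and
$|u|+|Du|\le C(\sup|f|+\|g\|_{C_b^1})$.
\item Let $\lambda\ge\lambda_0$, and let $m$ be either $e^{\lambda(T-t)}$ or, for some
$p\in\cQ$,
\[
 m_{\lambda,p}(t,x)=e^{\lambda(T-t)}\bigl\{1+\sqrt\lambda\,\rho(p,(t,x))\bigr\}^2 .
\]
If $g=0$ and $|f|\le m$, then $|u|\le C\lambda^{-1}m$ and $|Du|\le C\lambda^{-1/2}m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the triangle inequality, both weights satisfy, for $s\ge t$,
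\[
 m(s,x')\le m(t,x)\,e^{-\lambda(s-t)}\bigl\{1+\sqrt\lambda\,\rho((t,x),(s,x'))\bigr\}^2 .
\]
Hence \eqref{eq:gauss} gives, for $j=0,1$,
\begin{equation}\label{eq:weight-integral}
 \int_t^T\!\!\int|D^j\Gamma|\,m\,dx'\,ds
 \le Cm(t,x)\int_0^\infty s^{-j/2}e^{-\lambda s}(1+\lambda s)\,ds
 \le C'\lambda^{j/2-1}m(t,x).
\end{equation}
Choose $\lambda_0$ with $C'R\lambda_0^{-1/2}\le1/2$.  Since $\int D\Gamma\,dx'=0$, we have
$|DP_{t,T}g|\le C\sup|Dg|$.  The differentiated form of \eqref{eq:mild} is then a
contraction for $Du$ in the norm $\|\cdot\|_{\lambda_0}$, which proves (i).  In (ii), the
number $X=\sup|Du|/m$ is finite because $m\ge1$, and $X\le C'\lambda^{-1/2}(RX+1)$.  Thus
$X\le2C'\lambda^{-1/2}$, and \eqref{eq:weight-integral} with $j=0$ bounds $u$.
\end{proof}

The Picard iteration also shows that $u$ and $Du$ are jointly Borel in any parameter on
which the data depend in a Borel way.  If $u=\Sol_B(f;g)$, subtraction gives
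\begin{equation}\label{eq:subtract}
 \Sol_{\tilde B}(\tilde f;\tilde g)-u
 =\Sol_{\tilde B}\bigl(\tilde f-f+(\tilde B-B)\cdot Du;\ \tilde g-g\bigr).
\end{equation}

For bounded $q:\A\to\R$, the Gibbs law is $\cG_\tau(q)=e^{q/\tau}\mu/\mu(e^{q/\tau})$.
Its derivative at $\pi=\cG_\tau(q)$ is $\pi'[k]=\tau^{-1}\{k-\pi(k)\}\pi$, and
$\|\pi'[k]\|_\TV\le\sup|k|/\tau$ by the Cauchy--Schwarz inequality.  We record the
standard estimates that we need.

\begin{lemma}[Gibbs estimates]\label{lem:gibbs}
Let $\pi=\cG_\tau(q)$, $\tilde\pi=\cG_\tau(q+k)$, $\nu=\tilde\pi-\pi$, and
$\kappa=\sup|k|$.  Then
\begin{gather}
 \|\nu\|_\TV\le\kappa/\tau,\qquad \|\nu-\pi'[k]\|_\TV\le\kappa^2/\tau^2,\qquad
 \tau\KL(\tilde\pi\Vert\pi)\le\min\{2\kappa,\kappa^2/\tau\},\label{eq:gibbs}\\
 \tau\KL(\tilde\pi\Vert\mu)-\tau\KL(\pi\Vert\mu)=\nu(q)+\tau\KL(\tilde\pi\Vert\pi).
 \label{eq:three-point}
\end{gather}
\end{lemma}

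\begin{proof}
The path $\pi_s=\cG_\tau(q+sk)$ has second derivative
$\tau^{-2}\{(k-\pi_s(k))^2-\operatorname{Var}_{\pi_s}k\}\pi_s$, of norm at most
$2\kappa^2/\tau^2$.  Taylor's formula gives the first two bounds.  The third follows from
$\tau\KL(\tilde\pi\Vert\pi)+\tau\KL(\pi\Vert\tilde\pi)=\nu(k)$.  Identity
\eqref{eq:three-point} holds because $\tau\log(d\pi/d\mu)-q$ is constant.
\end{proof}

Put $\delta_p(t)=\delta(t-\vartheta)$.  An \emph{equilibrium} of $M$ at temperature $\tau$
is a solution, with $Z$ bounded and Borel, of
\begin{gather}
 q(p,a)=b(p,a)\cdot Z(p)+r_p(p,a),\qquad \pi(p)=\cG_\tau(q(p,\cdot)),\qquad B=\pi(b),
 \label{eq:policy}\\
 V_p^1=\Sol_B\bigl(\delta_p\{\pi(r_p)-\tau\KL(\pi\Vert\mu)\};F_p\bigr)
 \ \text{ on }[\vartheta,T]\times\R^d,\qquad V^2=\Sol_B(0;h),\label{eq:values}\\
 Z(p)=DV_p^1(p)+G_z(p,V^2(p))\,DV^2(p).\label{eq:Z}
\end{gather}
This is the mild EEHJB system of \cite{HuangYuZhang} and \cite[Section~4]{Wu} for the
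criterion $V^1_p(p)+G(p,V^2(p))$, except that $r$ may also depend on $\vartheta$.  For
regular data it expresses the absence of profitable infinitesimal spikes
\cite[Proposition~2.1 and Section~4.1]{Wu}.  We use the norms
\[
 \|V\|=\sup(|V_p^1|+|DV_p^1|)+\sup(|V^2|+|DV^2|),\qquad
 \|\pi\|=\sup_{\cQ}\|\pi(t,x)\|_\TV,
\]
and write $\dpol(\pi,\tilde\pi)=\|\pi-\tilde\pi\|$.

Well-posedness at fixed temperature is known for smooth data \cite{HuangYuZhang}.  We
include a short proof for the present class.  It shows that the uniform bound postulated
in \cite[Assumption~4.2]{Wu} always holds.

\begin{proposition}[Temperature-uniform well-posedness]\label{prop:wellposed}
If $\|M\|\le R$, then $M$ has exactly one equilibrium for each $\tau>0$.  It satisfies
$\|V\|+\sup|q|+\sup\tau\KL(\pi\Vert\mu)\le C_R$, with $C_R$ independent of $\tau$.
\end{proposition}

\begin{proof}
Given a bounded Borel $Z$, define $\pi$ and $V$ by
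\eqref{eq:policy}--\eqref{eq:values}, and let $\mathcal TZ$ be the right side of
\eqref{eq:Z}.  Since $|B|\le R$, the functions $V^2$ and $DV^2$ are bounded independently
of $Z$ and $\tau$.  Comparing $\pi$ with $\mu=\cG_\tau(0)$ in \eqref{eq:gibbs} gives
$\tau\KL(\pi\Vert\mu)\le2R(1+|Z|)$.  By Lemma~\ref{lem:weighted},
\[
 \|\mathcal TZ\|_\lambda\le C+C\lambda^{-1/2}\|Z\|_\lambda,\qquad\lambda\ge\lambda_0 .
\]
Fix $\lambda_1\ge\lambda_0$ with $C\lambda_1^{-1/2}\le1/2$.  The ball
$\|Z\|_{\lambda_1}\le2C$ is invariant and contains every fixed point, and the asserted
bounds hold on it.

For $Z,\tilde Z$ in this ball, \eqref{eq:subtract} and Lemma~\ref{lem:gibbs} show that the
differences of the values have zero terminal data and sources bounded pointwise by
$C(1+\tau^{-1})|\tilde Z-Z|$.  Hence $\mathcal T$ has Lipschitz constant at most
$C(1+\tau^{-1})\lambda^{-1/2}$ on the ball for the equivalent norm $\|\cdot\|_\lambda$.
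It is a contraction when $\lambda$ is large.
\end{proof}

We write $\Psi_\tau(M)=(V,\pi)$ for the equilibrium.

\begin{definition}[Reference modulus]\label{def:modulus}
A \emph{modulus} is a continuous nondecreasing function
$\omega:[0,\infty)\to[0,\infty)$ such that $\omega(1)=1$ and $\omega(s)/s^2$ is
nonincreasing.  A model with $\|M\|\le R$ has \emph{reference modulus} $\omega$, with
constant $L$, if
\[
 |r_p-r_{p'}|+\|F_p-F_{p'}\|_{C_b^1}+|G_z(p,z)-G_z(p',z)|\le L\,\omega(\rho(p,p'))
\]
for all $p,p'\in\cQ$ and $|z|\le C_R$, on the common domain of $r_p$ and $r_{p'}$.  Unless
$G_{zz}\equiv0$, we also require $\omega(s)\ge s$ on $[0,1]$.
\end{definition}

Every model has the reference modulus $\omega\equiv1$.  For $0<\tau\le1$, let
$\ell=\ell_\tau\in(0,1]$ be the unique solution of $\ell\omega(\ell)=\tau$.  The
definition gives
\begin{equation}\label{eq:ell}
 \ell^3\le\tau\le\ell,\qquad\tau\le\omega(\ell),\qquad
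 \omega(s)\le\omega(\ell)(1+s/\ell)^2\quad(s\ge0).
\end{equation}
In particular, $\ell_\tau^2\log\tau\to0$, and any power of $1/\tau$ is at most
$Ce^{1/\ell_\tau^2}$.

\section{Diagonal cancellation and EEHJB stability}\label{sec:stability}

In this section $\|M\|\le R$, the model $M$ has reference modulus $\omega$ with constant
$L$, and $0<\tau\le1$.  Constants depend only on $R$, $L$, $T$, and the data in
Assumption~\ref{ass:data}.

\subsection{Stability at the sharp scale}

At the equilibrium of $M$, set
\begin{equation}\label{eq:Delta}
 g_p=G_z(p,V^2(p)),\qquad U_p=V_p^1+g_pV^2,\qquad
 \Delta_p=b\cdot DU_p+\delta_p(r_p-q).
\end{equation}
The function $\Delta_p(t,x,a)$ is the marginal value to self $p$ of moving probability to
the action $a$ at $(t,x)$, net of the entropy cost.

\begin{lemma}[Disagreement between selves]\label{lem:disagreement}
For $p=(\vartheta,y)$ and $p'=(t,x)$ with $t\ge\vartheta$,
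\[
 \sup_a|\Delta_p(p',a)|\le C\omega(\rho(p,p')).
\]
\end{lemma}

\begin{proof}
Since $DU_{p'}(p')=Z(p')$ and $\delta(0)=1$, \eqref{eq:policy} gives
$\Delta_{p'}(p',\cdot)=0$.  It remains to compare $\Delta_p$ with $\Delta_{p'}$ at $p'$.
Both are bounded by Proposition~\ref{prop:wellposed}, so we may assume
$s=\rho(p,p')\le1$.

We have $|\delta_p-\delta_{p'}|\le Cs^2\le C\omega(s)$ and $|r_p-r_{p'}|\le L\omega(s)$.
On $[t,T]$ the functions $V_p^1$ and $V^1_{p'}$ solve equations with the same drift, and
their sources and terminal values differ by at most $C\omega(s)$.
Lemma~\ref{lem:weighted}(i) gives $|DV_p^1-DV_{p'}^1|\le C\omega(s)$.

Finally, $V^2(\vartheta)=P_{\vartheta,t}V^2(t)+O(t-\vartheta)$.  The gradient bound and
\eqref{eq:gauss} therefore give $|V^2(p)-V^2(p')|\le Cs$.  Hence
$|g_p-g_{p'}|\le L\omega(s)+Cs$, where the last term is absent if $G_{zz}\equiv0$ and is
at most $C\omega(s)$ otherwise.
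\end{proof}

\begin{lemma}[Return estimate]\label{lem:return}
Let $N\ge\sqrt{\lambda_0}$, $\lambda=N^2/\ell_\tau^2$, and $|\tilde B|\le R$.  Let $\nu$
be a signed kernel with $\|\nu(t,x)\|_\TV\le\tau^{-1}e^{\lambda(T-t)}$.  Then, for every
$p$,
\[
 \bigl|D\Sol_{\tilde B}(\nu(\Delta_p);0)(p)\bigr|\le CN^{-1}e^{\lambda(T-\vartheta)} .
\]
If $G_{zz}\not\equiv0$, the same bound holds for
$|\Sol_{\tilde B}(\nu(b\cdot DV^2);0)(p)|$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:disagreement} and \eqref{eq:ell} give
$|\nu(\Delta_p)|\le C\tau^{-1}\omega(\ell)m_{\lambda,p}=C\ell^{-1}m_{\lambda,p}$.  Apply
Lemma~\ref{lem:weighted}(ii), and note that $\ell^{-1}\lambda^{-1/2}=N^{-1}$ and
$m_{\lambda,p}(p)=e^{\lambda(T-\vartheta)}$.  For the second quantity, that lemma gives the
factor $C/(\lambda\tau)$.  This is at most $CN^{-2}$, because
$\tau=\ell\omega(\ell)\ge\ell^2$ when $G_{zz}\not\equiv0$.
\end{proof}

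\begin{theorem}[Sharp learned-model stability]\label{thm:stability}
Suppose Assumption~\ref{ass:data} holds, $\|M\|,\|\tilde M\|\le R$, and $M$ has reference
modulus $\omega$.  Put $\varepsilon=\|\tilde M-M\|$.  For $0<\tau\le1$, the equilibria of
the two models satisfy
\begin{align}
 \sup_a|\tilde q-q|(t,x,a)+\tau\|\tilde\pi(t,x)-\pi(t,x)\|_\TV
 &\le C\varepsilon\,e^{C(T-t)/\ell_\tau^2},\label{eq:score-stability}\\
 \|\tilde V-V\|+\dpol(\tilde\pi,\pi)&\le C\varepsilon\,e^{C/\ell_\tau^2}.
 \label{eq:value-stability}
\end{align}
\end{theorem}

\begin{proof}
Take $\lambda=N^2/\ell^2$, with $N\ge\sqrt{\lambda_0}$ to be chosen.  Put
$E=\|\tilde q-q\|_\lambda<\infty$ and $\nu=\tilde\pi-\pi$, and write
$\tilde M-M=(\dot b,\dot r,\dot F,\dot h)$.  Since
$\tilde B-B=\nu(b)+\tilde\pi(\dot b)$, identities \eqref{eq:subtract} and
\eqref{eq:three-point} give
\begin{equation}\label{eq:differences}
\begin{aligned}
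 \tilde V_p^1-V_p^1&=\Sol_{\tilde B}(f_p^1;\dot F_p),\qquad
 \tilde V^2-V^2=\Sol_{\tilde B}(f^2;\dot h),\\
 f_p^1&=\nu\bigl(b\cdot DV_p^1+\delta_p(r_p-q)\bigr)
 -\delta_p\tau\KL(\tilde\pi\Vert\pi)
 +\tilde\pi(\dot b\cdot DV_p^1+\delta_p\dot r_p),\\
 f^2&=\nu(b\cdot DV^2)+\tilde\pi(\dot b\cdot DV^2).
\end{aligned}
\end{equation}
Let $W_p=\tilde V_p^1-V_p^1+g_p(\tilde V^2-V^2)$.  Its terminal value has $C_b^1$ norm at
most $C\varepsilon$, and its source is
\[
 f_p^1+g_pf^2=\nu(\Delta_p)-\delta_p\tau\KL(\tilde\pi\Vert\pi)+O(\varepsilon).
\]
By \eqref{eq:gibbs}, $\|\nu\|_\TV\le\tau^{-1}Ee^{\lambda(T-t)}$ and
$\tau\KL(\tilde\pi\Vert\pi)\le2Ee^{\lambda(T-t)}$.  We apply Lemma~\ref{lem:return} to the
first term of the source, Lemma~\ref{lem:weighted}(ii) to the second, and
Lemma~\ref{lem:weighted}(i) to the third and to the terminal value.  Since
$\lambda^{-1/2}\le N^{-1}$,
\[
 |DW_p(p)|\le C\varepsilon+CN^{-1}Ee^{\lambda(T-\vartheta)} .
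\]
If $G_{zz}\not\equiv0$, the second part of Lemma~\ref{lem:return} gives the same bound for
$|\tilde V^2(p)-V^2(p)|$.  Now
\[
 \tilde Z(p)-Z(p)=DW_p(p)+\{G_z(p,\tilde V^2(p))-g_p\}\,D\tilde V^2(p),
\]
and the last term vanishes if $G_{zz}\equiv0$.  Since
$|\tilde q-q|\le R|\tilde Z-Z|+C\varepsilon$, we obtain $E\le C\varepsilon+CN^{-1}E$, with
$C$ independent of $N$.  Fix $N\ge2C$.  Then $E\le2C\varepsilon$, which proves
\eqref{eq:score-stability}.

The sources in \eqref{eq:differences} are now bounded by
$C\tau^{-1}e^{\lambda T}\varepsilon$.  Lemma~\ref{lem:weighted}(i) and \eqref{eq:ell} give
\eqref{eq:value-stability}.
\end{proof}

The choice $\omega\equiv1$ gives $\ell_\tau=\tau$ and recovers the rate of
\cite[Theorem~4.4]{Wu}.  Our model norm is dominated by the distance used there.  The
hypotheses of that paper always provide a better modulus.

\begin{corollary}[Rates by regularity class]\label{cor:classes}
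For a fixed model $M$ and all $\|\tilde M\|\le R$, the factor multiplying $\varepsilon$ in
\eqref{eq:value-stability} can be taken to be
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\exp\{o(\tau^{-2})\}$ under the mild clauses \textup{(i)--(iii)} of
\cite[Assumption~4.1]{Wu};
\item $\exp\{C\tau^{-2/(1+\gamma)}\}$ if its classical clause \textup{(iv)} also holds,
with exponent $\gamma$;
\item $\exp\{C\tau^{-1}\}$ if $r$, $F$, $DF$, and $G_z$ are uniformly Lipschitz in
$(\vartheta,y)$;
\item $\exp\{C\tau^{-2/3}\}$ if, in addition to \textup{(iii)}, they do not depend on $y$
and $G_{zz}\equiv0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the functions $r$, $F$, $DF$, and $G_z$ are bounded and uniformly continuous for
bounded $z$.  They therefore have a common concave modulus of continuity, which we
normalize by $\omega(1)=1$.  It satisfies $\omega(0)=0$, and $\omega(s)/s$ is
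nonincreasing, so Definition~\ref{def:modulus} applies.  Then
$\tau^2\ell_\tau^{-2}=\omega(\ell_\tau)^2\to0$.  In the other cases take
$\omega(s)=s^\gamma$, $s$, and $s^2$, respectively.
\end{proof}

Case (iv) includes ordinary nonexponential discounting.

\subsection{The tangent system and a delta method under cooling}

We write the linearized system of \cite[Theorem~4.7]{Wu} as an equation for the score.
Given a direction $\dot M=(\dot b,\dot r,\dot F,\dot h)$ and a bounded Borel function
$k(t,x,a)$, put
\begin{equation}\label{eq:tangent}
\begin{aligned}
 \dot V_p^1&=\Sol_B\Bigl(\pi'[k]\bigl(b\cdot DV_p^1+\delta_p(r_p-q)\bigr)
   +\pi(\dot b\cdot DV_p^1+\delta_p\dot r_p);\ \dot F_p\Bigr),\\
 \dot V^2&=\Sol_B\bigl(\pi'[k](b\cdot DV^2)+\pi(\dot b\cdot DV^2);\ \dot h\bigr),\\
 \dot Z(p)&=D(\dot V_p^1+g_p\dot V^2)(p)+G_{zz}(p,V^2(p))\,\dot V^2(p)\,DV^2(p).
\end{aligned}
\end{equation}
The resulting score variation
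$b(p,a)\cdot\dot Z(p)+\dot b(p,a)\cdot Z(p)+\dot r_p(p,a)$ is linear in $(k,\dot M)$.  We
denote it by $\cK k+c[\dot M]$.  The tangent equation is
\begin{equation}\label{eq:tangent-score}
 \dot q=\cK\dot q+c[\dot M].
\end{equation}

\begin{theorem}[Temperature-explicit expansion]\label{thm:expansion}
Under the hypotheses of Theorem~\ref{thm:stability}, equation \eqref{eq:tangent-score} has
a unique bounded solution.  Let $D\Psi_\tau(M)[\dot M]=(\dot V,\pi'[\dot q])$, where
$\dot V$ is given by \eqref{eq:tangent} with $k=\dot q$.  Then
$\|D\Psi_\tau(M)\|\le Ce^{C/\ell_\tau^2}$ and
\begin{equation}\label{eq:expansion}
 \bigl\|\Psi_\tau(\tilde M)-\Psi_\tau(M)-D\Psi_\tau(M)[\tilde M-M]\bigr\|
 \le Ce^{C/\ell_\tau^2}\varepsilon^2 .
\end{equation}
\end{theorem}

\begin{proof}
When $\dot M=0$, the source of $\dot V_p^1+g_p\dot V^2$ is $\pi'[k](\Delta_p)$.  By
Lemma~\ref{lem:return}, $\|\cK k\|_\lambda\le\frac12\|k\|_\lambda$ for $\lambda=N^2/\ell^2$
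and a large fixed $N$.  Thus $(I-\cK)^{-1}$ exists and has norm at most $2e^{\lambda T}$
for the supremum norm.  Lemma~\ref{lem:weighted}(i) gives
\begin{equation}\label{eq:tangent-bounds}
 \sup|c[\dot M]|\le C\|\dot M\|,\qquad
 \|\dot V\|+\|\pi'[k]\|\le C(\|\dot M\|+\tau^{-1}\sup|k|).
\end{equation}
This proves the bound on $D\Psi_\tau(M)$.

Call a quantity \emph{quadratic} if it is uniformly bounded by
$Ce^{C/\ell^2}\varepsilon^2$.  Let $\hat V$ be the pair defined by \eqref{eq:tangent} for
$\dot M=\tilde M-M$ and $k=\tilde q-q$.  Rewrite \eqref{eq:differences} with the drift
$B$.  Then $\tilde V_p^1-V_p^1-\hat V_p^1$ has zero terminal value and source
\begin{multline*}
 (\nu-\pi'[k])\bigl(b\cdot DV_p^1+\delta_p(r_p-q)\bigr)
 -\delta_p\tau\KL(\tilde\pi\Vert\pi)\\
 +\nu(\dot b\cdot DV_p^1+\delta_p\dot r_p)+(\tilde B-B)\cdot D(\tilde V_p^1-V_p^1).
\end{multline*}
Each term is quadratic by \eqref{eq:gibbs} and Theorem~\ref{thm:stability}.  The second
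component has the analogous source without the terms containing $\delta_p$.  Hence
$\|\tilde V-V-\hat V\|$ is quadratic.

Expanding $G_z$ and the products in \eqref{eq:Z} and \eqref{eq:policy} now shows that
$k-\cK k-c[\dot M]$ is quadratic.  Applying $(I-\cK)^{-1}$, we find that $k-\dot q$ is
quadratic.  By linearity and \eqref{eq:tangent-bounds}, so are $\|\hat V-\dot V\|$ and
$\|\pi'[k]-\pi'[\dot q]\|$.  Together with the bound on $\nu-\pi'[k]$, this proves
\eqref{eq:expansion}.
\end{proof}

Taking $\omega\equiv1$ shows that $D\Psi_\tau(M)$ is the Fr\'echet derivative of
$\Psi_\tau$ at every model.

\begin{corollary}[Delta method under cooling]\label{cor:delta}
Let $M$ have reference modulus $\omega$, and let $\hat M_n$ be random models with
$\|\hat M_n-M\|=O_\Pp(n^{-1/2})$.  There is $c_0>0$ with the following property.  If
$\tau_n\in(0,1]$ and $\ell_{\tau_n}^{-2}\le c_0\log n$ for large $n$, then
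$\|\Psi_{\tau_n}(\hat M_n)-\Psi_{\tau_n}(M)\|=o_\Pp(1)$ and
\[
 \sqrt n\,\{\Psi_{\tau_n}(\hat M_n)-\Psi_{\tau_n}(M)\}
 =D\Psi_{\tau_n}(M)\bigl[\sqrt n(\hat M_n-M)\bigr]+o_\Pp(1).
\]
Probabilities are outer probabilities where necessary.
\end{corollary}

\begin{proof}
Use Theorems~\ref{thm:stability} and~\ref{thm:expansion} with $R=\|M\|+1$.  Both errors
are $O_\Pp(n^{Cc_0-1/2})$, so any $c_0<1/(2C)$ works.
\end{proof}

For $\omega(s)=s^\gamma$, the condition reads $\tau_n\ge C(\log n)^{-(1+\gamma)/2}$.

\section{Optimality for every modulus}\label{sec:optimal}

The upper bound allows errors to grow on the time scale $\ell_\tau^2$.  We realize this
growth with perturbations of spatial frequency of order $1/\ell_\tau$.  All frequencies
are present in the real-analytic periodic function
\begin{equation}\label{eq:psi}
 \psi_d(x)=\sum_{k\in\mathbb Z^d}e^{-|k|}e^{\ii k\cdot x},\qquad x\in\R^d .
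\end{equation}
From now on $\sigma=I$, $\delta\equiv1$, $G\equiv0$, and $h\equiv0$.

\begin{theorem}[Matching lower bound]\label{thm:optimal}
Let $\omega$ be a modulus with $\omega(0)=0$, and let $\mu$ be uniform on $\A=\{-1,1\}$.
There are a model $M$ with reference modulus $\omega$ and a constant $c>0$, both
independent of $\tau$, such that the response $(\dot V,\dot\pi)$ to the terminal
perturbation $\dot F_p(x)=\psi_1(x_1)$ satisfies
\[
 \min\{\|\dot V\|,\|\dot\pi\|\}\ge e^{c/\ell_\tau^2}
 \qquad\text{for all sufficiently small }\tau .
\]
If $\omega(s)\ge s$ on $[0,1]$, then $M$ can be chosen to satisfy the mild clauses of
\cite[Assumption~4.1]{Wu}.  If $\omega(s)=s^\gamma$ with $0<\gamma<1$, it can be chosen to
satisfy the classical clause with exponent $\gamma$ as well.
\end{theorem}

We need a function that oscillates as much as $\omega$ permits on every interval.  For an
interval $I$, let $\osc_If=\sup_If-\inf_If$, and define the seminorm
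$\mo_If=\inf_{\alpha\in\mathbb C}|I|^{-1}\int_I|f-\alpha|$.

\begin{lemma}[A uniformly rough function]\label{lem:rough}
If $\omega$ is a modulus with $\omega(0)=0$, there is a bounded continuous $f:\R\to\R$
such that every interval $I$ of length $u\in(0,1]$ satisfies
\[
 c\,\omega(\sqrt u)\le\mo_If\le\osc_If\le C\omega(\sqrt u).
\]
\end{lemma}

\begin{proof}
Put $\varpi(u)=\omega(\sqrt u)$, so that $\varpi$ is nondecreasing and $\varpi(u)/u$ is
nonincreasing.  The sawtooth $\varsigma(t)=\operatorname{dist}(t,2\mathbb Z)$ satisfies
\[
 c_1\min\{1,|I|\}\le\mo_I\varsigma\le\osc_I\varsigma\le\min\{1,|I|\}
\]
for an absolute constant $c_1\in(0,1)$.  Let $\Lambda=1+4/c_1$ and $u_0=1$.  Following
\cite{Oskolkov}, let $u_{j+1}$ be the largest $u\in(0,u_j)$ with
\begin{equation}\label{eq:scales}
 \varpi(u)\le\varpi(u_j)/\Lambda\qquad\text{and}\qquad
 \varpi(u)/u\ge\Lambda\varpi(u_j)/u_j .
\end{equation}
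Then $u_{j+1}\le u_j/\Lambda^2$, and one of the two inequalities is an equality at
$u_{j+1}$.  If no such $u$ exists, the sequence stops; in that case the second inequality
fails for every $u$.  Define $f=\sum_i\varpi(u_i)\varsigma(\cdot/u_i)$.

Let $|I|=u\in(u_{j+1},u_j]$ and $a_i=\varpi(u_i)\min\{1,u/u_i\}$, where $u_i=a_i=0$ beyond
the end of the sequence.  The $i$th summand has oscillation at most $a_i$ and mean
oscillation at least $c_1a_i$ on $I$.  By \eqref{eq:scales},
\[
 \sum_{i<j}a_i\le\frac{c_1}4a_j,\qquad\sum_{i>j}a_i\le2a_{j+1},\qquad
 \frac{\varpi(u)}\Lambda\le\max\{a_j,a_{j+1}\}\le\varpi(u).
\]
For the lower bound on the maximum, use $a_{j+1}$ if the first inequality in
\eqref{eq:scales} is an equality, and $a_j$ otherwise.  These estimates give
$\osc_If\le4\varpi(u)$ and
\begin{equation}\label{eq:mo-lower}
 \mo_If\ge\tfrac34c_1a_j-\sum_{i>j}a_i\ge\tfrac34c_1a_j-2a_{j+1}.
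\end{equation}
If $u=u_j$, then $\sum_{i>j}a_i\le c_1a_j/4$, so $\mo_If\ge c_1\varpi(u_j)/2$.  For
general $u$, if $u_{j+1}>0$, disjoint intervals of length $u_{j+1}$ fill at least half of
$I$.  Applying the last bound on each of them gives $\mo_If\ge c_1a_{j+1}/4$.  Together
with \eqref{eq:mo-lower}, this yields $\mo_If\ge c\max\{a_j,a_{j+1}\}$.
\end{proof}

The kernel in the next lemma is imaginary and may change sign, so no positivity argument
is available.  An increasing quadratic form takes its place.

\begin{lemma}[Growth from oscillation]\label{lem:growth}
Let $f$ be real and continuous on $[0,T]$.  Let $\kappa,\varpi_0>0$ and $u\in(0,T]$ satisfy
$\kappa u\varpi_0\le1$.  Suppose that $c_2\varpi_0\le\mo_If\le\osc_If\le C_2\varpi_0$ for
every interval $I\subset[0,T]$ of length $u$.  Then the bounded solution of
\begin{equation}\label{eq:hill}
 X(t)=1+\ii\kappa\int_0^t\{f(t)-f(s)\}X(s)\,ds
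\end{equation}
satisfies $\int_0^T|X|^2\ge cu(1+c\kappa u\varpi_0)^{T/u-2}$, where $c>0$ depends only on
$c_2$ and $C_2$.
\end{lemma}

\begin{proof}
The solution is continuous.  Put $A(t)=\int_0^tX$ and $Q(t)=\int_0^t|X|^2$.  The function
$X_1=X-\ii\kappa fA$ is $C^1$, with $X_1'=-\ii\kappa fX$.  Since $f$ is real,
$\Re(\bar AX)=\Re(\bar AX_1)$, and
\[
 \frac d{dt}\Re(\bar AX_1)=\Re(\bar XX_1)+\Re\bigl(\overline{\ii\kappa fA}\,X\bigr)=|X|^2 .
\]
Therefore $Q=\Re(\bar AX)\le|A||X|$.

Let $I=[t_0,t_0+u]$ and $\mathsf x^2=u^{-1}\int_I|X|^2$.  For $t\in I$,
\[
 X(t)=X(t_0)+\ii\kappa\{f(t)-f(t_0)\}A(t_0)
 +\ii\kappa\int_{t_0}^t\{f(t)-f(s)\}X(s)\,ds .
\]
The last term has modulus at most $C_2\mathsf x$.  Hence the average over $I$ of
$|X(t_0)+\ii\kappa\{f-f(t_0)\}A(t_0)|$ is at most $(1+C_2)\mathsf x$.  This average is at
least $c_2\kappa\varpi_0|A(t_0)|$, and it is also at least
$|X(t_0)|-C_2\kappa\varpi_0|A(t_0)|$.  It follows that
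\[
 \kappa\varpi_0|A(t_0)|+|X(t_0)|\le C\mathsf x .
\]
At $t_0=0$ this gives $Q(u)\ge cu$.  In general it gives
\[
 Q(t_0+u)-Q(t_0)=u\mathsf x^2\ge c\kappa u\varpi_0|A(t_0)||X(t_0)|
 \ge c\kappa u\varpi_0\,Q(t_0).
\]
Iterate over the $\lfloor T/u\rfloor-1$ intervals that follow $[0,u]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Take $f$ from Lemma~\ref{lem:rough}.  First let $d=1$ and
\[
 b=a,\qquad r_p(t,x,a)=\{f(T-\vartheta)-f(T-t)\}a,\qquad F=0 .
\]
This model has reference modulus $\omega$.  Its equilibrium is $V=0$, $q=0$, $\pi=\mu$,
and $\Delta_p=r_p$.  Equation \eqref{eq:tangent-score} gives $\dot q=aY$, where $Y=\dot Z$
solves
\begin{equation}\label{eq:Y}
 Y(t)=\partial_xP_{t,T}\psi_1
 +\frac1\tau\int_t^T\{f(T-t)-f(T-s)\}\,\partial_xP_{t,s}Y(s)\,ds .
\end{equation}
We have $\|\dot V\|\ge\sup|Y|$ and $\|\dot\pi\|=\sup|Y|/\tau$.  By uniqueness, $Y$ is
$2\pi$-periodic in $x$.  For $k\ge1$, the $k$th Fourier coefficient of $Y(T-t,\cdot)$ is
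$\ii ke^{-k}e^{-k^2t/2}X(t)$, where $X$ solves \eqref{eq:hill} with $\kappa=k/\tau$.

Let $\beta\in(0,1)$, and take $k=\lfloor\beta/\ell\rfloor$, $u=\ell^2$, and
$\varpi_0=\omega(\ell)$.  For small $\tau$ we have
$\kappa u\varpi_0=k\ell\in[\beta/2,\beta]$.  Lemma~\ref{lem:growth} gives
\[
 T\sup|Y|^2\ge c\ell^2e^{-2\beta/\ell}e^{-\beta^2T/\ell^2}(1+c\beta/2)^{T/\ell^2-2},
\]
with $c$ independent of $\beta$.  Fix $\beta$ so small that
$\log(1+c\beta/2)\ge2\beta^2$.  Then
$\liminf_{\tau\downarrow0}\ell^2\log\sup|Y|\ge\beta^2T/2$, which proves the lower bound.

In \cite[Section~4]{Wu} the running reward does not depend on $\vartheta$.  To meet this
restriction, we move that dependence into the terminal reward.  Let $d=2$ and
\begin{equation}\label{eq:model-two}
 b=(a,a),\qquad r=-f(T-t)a,\qquad
 F_p(x)=f(T-\vartheta)e^{(T-\vartheta)/2}\sin(x_2-y_2).
\end{equation}
If $\omega(s)\ge s$ on $[0,1]$, this model has reference modulus $\omega$.  The data and
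all their $x$-derivatives are bounded and uniformly continuous, so the mild clauses hold.
If $\omega(s)=s^\gamma$, then $f\in C^{\gamma/2}$ and the classical clause holds too.

Under $\pi=\mu$ we have $V_p^1=f(T-\vartheta)e^{(t-\vartheta)/2}\sin(x_2-y_2)$.  Hence
$Z=(0,f(T-t))$ and $q=0$, so this is the equilibrium, and
\[
 \Delta_p(s,x,a)=a\bigl\{f(T-\vartheta)e^{(s-\vartheta)/2}\cos(x_2-y_2)-f(T-s)\bigr\}.
\]
For a score variation $aY(s,x_1)$, the operator $P_{\vartheta,s}$ maps the source
$\pi'[aY](\Delta_p)$ to
\[
 \tau^{-1}\bigl\{f(T-\vartheta)\cos(x_2-y_2)-f(T-s)\bigr\}\,P_{\vartheta,s}Y(s)(x_1).
\]
At $x=y$, its $x_2$-derivative vanishes and its $x_1$-derivative is the integrand in
\eqref{eq:Y}.  Thus $\dot q=aY(t,x_1)$ with the same $Y$, and the same lower bound holds.
\end{proof}

\begin{corollary}[The rate $e^{c/\tau^2}$]\label{cor:question}
No fixed model satisfying the mild clauses of \cite[Assumption~4.1]{Wu} has
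$\limsup_{\tau\downarrow0}\tau^2\log\|D\Psi_\tau(M)\|>0$.  However, the following hold in
that class.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every positive function $\epsilon(\tau)\to0$, some fixed model has
$\log\|D\Psi_\tau(M)\|\ge\epsilon(\tau)\tau^{-2}$ for all small $\tau$.
\item There are models $M_\tau$, bounded in the coefficient norm $\mathfrak C^1$ of
\cite{Wu}, with $\log\|D\Psi_\tau(M_\tau)\|\ge c\tau^{-2}$ for all small $\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Corollary~\ref{cor:classes}(i).  For (i), choose a
concave modulus with $\omega(0)=0$ and $\omega(\tau)^2/\epsilon(\tau)\to\infty$.  Then
$\tau^2\ell_\tau^{-2}=\omega(\ell_\tau)^2\ge\omega(\tau)^2$, and
Theorem~\ref{thm:optimal} applies.  For (ii), use \eqref{eq:model-two} with
$f=\varsigma(\cdot/\tau^2)$, and repeat the proof with $\ell=\tau$ and $\varpi_0=1$.  The
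$\mathfrak C^1$ norm involves only suprema of the data and their $x$-derivatives, so it
stays bounded.
\end{proof}

\section{Exact rates and feedback matrices}\label{sec:exact}

For translation-invariant models the tangent equation is a convolution equation.  This
allows us to find the constant in the exponent, and to follow the growth until the policy
has changed by order one.

\subsection{A dispersion relation and the nonlinear threshold}

Let $\A\subset\R^d$, and let $\mu$ have mean zero and covariance $vI$ with $v>0$.  For
$\theta\in\R^d$, define $M_\theta$ by
\begin{equation}\label{eq:family}
 b=a,\qquad F=0,\qquad r_p(t,x,a)=\{\phi_p(t,x)+\psi_d(x)\theta\}\cdot a,\qquad
 \phi_p(t,x)=\phi(t-\vartheta,x-y).
\end{equation}
Denote its equilibrium policy by $\pi_{\theta,\tau}$.

\begin{assumption}[Scaling limit]\label{ass:scaling}
The function $\phi:[0,\infty)\times\R^d\to\R^d$ is Borel and bounded on $\cQ$, and
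$\phi(0,0)=0$.  For a modulus $\omega$, we have $|\phi(u,w)|\le L\omega(\sqrt u+|w|)$, and
the functions $\phi^\ell(u,w)=\phi(\ell^2u,\ell w)/\omega(\ell)$ converge pointwise to a
limit $\phi^0$ as $\ell\downarrow0$.
\end{assumption}

The model $M_0$ is tied: its equilibrium is $V=0$, $q=0$, $\pi=\mu$.  Let $\Gamma_u$ be the
density of $N(0,uI)$, and put
\[
 J_\phi(u,w)=\frac vu\,\Gamma_u(w)\,w\,\phi(u,w)^\top,\qquad
 \hat J_\phi(\zeta,\xi)=\int_0^\infty\!\!\int e^{-\zeta u+\ii\xi\cdot w}J_\phi(u,w)\,dw\,du .
\]
By \eqref{eq:ell}, $|\phi^\ell|\le L(1+\sqrt u+|w|)^2$.  Dominated convergence therefore
gives
\begin{equation}\label{eq:kernel-convergence}
 J_{\phi^\ell}\to J_{\phi^0}\quad\text{in }
 L^1_\alpha:=L^1(\R_+\times\R^d;e^{-\alpha u}\,du\,dw),\qquad\text{for every }\alpha>0 .
\end{equation}
Define, with $\sup\emptyset=0$,
\begin{equation}\label{eq:abscissa}
 \lambda_*=\sup\bigl\{\Re\zeta:\ \Re\zeta>0,\
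 \det(I-\hat J_{\phi^0}(\zeta,\xi))=0\text{ for some }\xi\in\R^d\bigr\}.
\end{equation}
This number is finite, since $\hat J_{\phi^0}\to0$ uniformly as $\Re\zeta\to\infty$.

\begin{theorem}[Exact linear and nonlinear rate]\label{thm:exact}
Suppose Assumption~\ref{ass:scaling} holds and $\lambda_*>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item As $\tau\downarrow0$, both $\ell_\tau^2\log\|D\Psi_\tau(M_0)\|$ and
$\ell_\tau^2\log\|D_\theta\pi_{\theta,\tau}|_{\theta=0}\|$ converge to $\lambda_*T$.
\item There is $c_*>0$ such that, for every $\epsilon>0$,
\begin{align*}
 \lim_{\tau\downarrow0}\ \sup\bigl\{\dpol(\pi_{\theta,\tau},\mu):
   |\theta|\le e^{-(\lambda_*T+\epsilon)/\ell_\tau^2}\bigr\}&=0,\\
 \liminf_{\tau\downarrow0}\ \sup\bigl\{\dpol(\pi_{\theta,\tau},\mu):
   |\theta|\le e^{-(\lambda_*T-\epsilon)/\ell_\tau^2}\bigr\}&\ge c_* .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
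For bounded $Y:\cQ\to\R^d$, extended by zero to $t>T$, and $p=(t,x)$, let
\[
 \cJ Y(p)=\frac v\tau D\Sol_0(\phi_p\cdot Y;0)(p)
 =\int_0^\infty\!\!\int J_{\phi^\ell}(u,w)\,Y(t+\ell^2u,x+\ell w)\,dw\,du .
\]
The second form follows by differentiating the heat kernel, rescaling, and using
$\ell\omega(\ell)=\tau$.  Put
\[
 [Y]_{\alpha,t_0}=\sup_{t\ge t_0,\ x}e^{\alpha(t-t_0)/\ell^2}|Y(t,x)| .
\]

\emph{Step 1: the resolvent.}
We use Wiener's lemma in the following form.  In the convolution algebra $L^1_\alpha$ with
a unit adjoined, $1+j$ is invertible if $1+\hat j(\zeta,\xi)\ne0$ for all
$\Re\zeta\ge\alpha$ and $\xi\in\R^d$.  This holds because the characters of $L^1_\alpha$
are these Fourier--Laplace evaluations \cite{ArensSinger,Tomiyama}.

For $\alpha>\lambda_*$, apply this to the determinant of $I-J_{\phi^0}$, formed in that
commutative algebra.  Cramer's rule shows that the matrix $I-J_{\phi^0}$ is invertible.  By
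\eqref{eq:kernel-convergence}, the matrices $I-J_{\phi^\ell}$ have uniformly bounded
inverses for small $\ell$.  A kernel acts on the norm $[\cdot]_{\alpha,t_0}$ with operator
norm at most its $L^1_\alpha$ norm.  Hence, for small $\tau$ and all $t_0$,
\begin{equation}\label{eq:resolvent}
 [(I-\cJ)^{-1}Y]_{\alpha,t_0}\le C_\alpha[Y]_{\alpha,t_0},\qquad\alpha>\lambda_* .
\end{equation}

At $M_0$ we have $\cK k=a\cdot\cJ(v^{-1}\mu(ak))$.  For any direction $\dot M$, the field
$Y=v^{-1}\mu(a\dot q)$ therefore solves $Y=\cJ Y+v^{-1}\mu(a\,c[\dot M])$, and
$\dot q=a\cdot\cJ Y+c[\dot M]$.  Now \eqref{eq:resolvent} and \eqref{eq:tangent-bounds}
give $\|D\Psi_\tau(M_0)\|\le C_\alpha\tau^{-1}e^{\alpha T/\ell^2}$.  This proves the upper
bounds in (i).

Let $\chi=(I-\cJ)^{-1}(\psi_dI)$, a matrix field.  The derivative of $\pi_{\theta,\tau}$ at
$0$ in the direction $\theta$ is $\tau^{-1}(a\cdot\chi\theta)\mu$.  Since $\mu$ is
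nondegenerate, its operator norm is comparable to $\tau^{-1}\sup|\chi|$.  By
\eqref{eq:resolvent},
\begin{equation}\label{eq:chi-upper}
 |\chi(t,x)|\le C_\alpha e^{\alpha(T-t)/\ell^2},\qquad\alpha>\lambda_* .
\end{equation}

\emph{Step 2: linear growth.}
Let $0<\epsilon<\lambda_*/2$, and choose a zero $(\zeta_0,\xi)$ in \eqref{eq:abscissa}
with $\Re\zeta_0>\lambda_*-\epsilon$.  Let $k\in\mathbb Z^d$ be a lattice point nearest to
$\xi/\ell$.  The holomorphic functions $\det(I-\hat J_{\phi^\ell}(\cdot,\ell k))$ converge
locally uniformly on $\Re\zeta>0$ to $\det(I-\hat J_{\phi^0}(\cdot,\xi))$, which is not
identically zero.  By Hurwitz's theorem they have zeros $\zeta=\zeta(\ell)\to\zeta_0$.

Put $j(u)=\int e^{\ii\ell k\cdot w}J_{\phi^\ell}(u,w)\,dw$, and choose a unit row vector
$\mathsf n$ with $\mathsf n\int_0^\infty e^{-\zeta u}j(u)\,du=\mathsf n$.  The field $\chi$
is periodic in $x$.  The $k$th Fourier coefficient of $\chi(T-\ell^2s,\cdot)$ is
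$e^{-|k|}X(s)$, where
\[
 X(s)=I+\int_0^sj(u)X(s-u)\,du,\qquad0\le s\le H:=T/\ell^2 .
\]
Multiply by $e^{-\zeta s}\mathsf n$, integrate over $[0,H]$, and use Fubini's theorem.
The choice of $\mathsf n$ leaves
\[
 \frac{1-e^{-\zeta H}}\zeta\,\mathsf n
 =\int_0^H\!\!\int_{H-s}^\infty e^{-\zeta(s+u)}\,\mathsf n\,j(u)X(s)\,du\,ds .
\]
The norm of the left side tends to $1/|\zeta_0|$.  On the right $s+u\ge H$, so for small
$\ell$ we have $|e^{-\zeta(s+u)}|\le e^{-(\lambda_*-2\epsilon)H}e^{-\epsilon(s+u)}$.  By
\eqref{eq:kernel-convergence}, $\sup|X|\ge c_\epsilon e^{(\lambda_*-2\epsilon)H}$.  Since
$|k|=O(1/\ell)$ and $\epsilon$ is arbitrary,
\begin{equation}\label{eq:chi-lower}
 \sup|\chi|\ge e^{(\lambda_*T-o(1))/\ell^2}.
\end{equation}
This completes the proof of (i).

\emph{Step 3: the nonlinear remainder.}
The equilibrium of $M_\theta$ is $\pi=\cG_1(a\cdot\eta)$, where
$\eta=(Z+\psi_d\theta)/\tau$.  Lemma~\ref{lem:gibbs} gives
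\[
 |B|+\KL(\pi\Vert\mu)\le C|\eta|,\qquad|B-v\eta|+\KL(\pi\Vert\mu)\le C|\eta|^2 .
\]
Fix $\alpha_0=3\lambda_*/4$.  For $t_0\in[0,T]$, put
\[
 A=[\eta]_{\alpha_0,t_0},\qquad A_0=[\chi\theta/\tau]_{\alpha_0,t_0},\qquad
 e_t=e^{-\alpha_0(t-t_0)/\ell^2},\qquad m_p=\{1+\rho(p,\cdot)/\ell\}^2 .
\]
Since $\eta(T)=\psi_d\theta/\tau$, both $|\eta|$ and $|\psi_d\theta|/\tau$ are at most
$Ae_t$ on $[t_0,T]$.  Also $|\phi_p|\le L\omega(\ell)m_p$ and $\tau\le\omega(\ell)$.  For
$\vartheta\ge t_0$, the source in
\[
 V_p^1=\Sol_B\bigl(\phi_p\cdot B+\psi_d\theta\cdot B-\tau\KL(\pi\Vert\mu);0\bigr)
\]
is therefore at most $CA\omega(\ell)e_tm_p$.  Lemma~\ref{lem:weighted}(ii) with
$\lambda=\alpha_0/\ell^2$ gives $|DV_p^1|\le CA\tau e_tm_p$ for small $\tau$.

Moving the drift into the source, we get $V_p^1=\Sol_0(v\phi_p\cdot\eta+f_p;0)$, where
\[
 f_p=\phi_p\cdot(B-v\eta)+B\cdot DV_p^1+\psi_d\theta\cdot B-\tau\KL(\pi\Vert\mu),\qquad
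 |f_p|\le CA^2\omega(\ell)e_t^2m_p .
\]
The same lemma with $\lambda=2\alpha_0/\ell^2$ yields
$|\eta-\cJ\eta-\psi_d\theta/\tau|\le CA^2e_t^2$.  Since $2\alpha_0>\lambda_*$,
\eqref{eq:resolvent} gives
\[
 [\eta-\chi\theta/\tau]_{\alpha_0,t_0}\le[\eta-\chi\theta/\tau]_{2\alpha_0,t_0}\le C_1A^2,
\]
where $C_1$ does not depend on $\theta$, $t_0$, or small $\tau$.  In particular,
$A\le A_0+C_1A^2$.

By Theorem~\ref{thm:stability} with the constant modulus, $A$ is continuous in $\theta$,
and it vanishes at $\theta=0$.  If $A_0\le1/(8C_1)$, the last inequality prevents $A$ from
reaching $1/(2C_1)$ on the segment from $0$ to $\theta$.  Consequently,
\begin{equation}\label{eq:bootstrap}
 A_0\le\frac1{8C_1}\quad\Longrightarrow\quad
 A\le2A_0\ \text{ and }\ [\eta-\chi\theta/\tau]_{\alpha_0,t_0}\le A_0/2 .
\end{equation}

\emph{Step 4: the threshold.}
Let $|\theta|\le e^{-(\lambda_*T+\epsilon)/\ell^2}$ and $t_0=0$.  Then
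\eqref{eq:chi-upper} with $\alpha=\lambda_*+\epsilon/(2T)$ shows that $A_0\to0$ uniformly.
By \eqref{eq:bootstrap}, $\sup|\eta|\to0$ uniformly, which proves the first limit in (ii).

For the second, choose $(t_0,x_0)$ and a unit vector $\mathsf e$ at which
$e^{\alpha_0t/\ell^2}|\chi(t,x)\mathsf e|$ is at least $3/4$ of its supremum over
$(t,x,\mathsf e)$.  Comparing \eqref{eq:chi-lower} with \eqref{eq:chi-upper} gives
$(\alpha-\alpha_0)t_0\le(\alpha-\lambda_*)T+o(1)$ for every $\alpha>\lambda_*$.  Hence
$t_0\to0$, and
\[
 |\chi(t_0,x_0)\mathsf e|\ge e^{(\lambda_*T-o(1))/\ell^2},\qquad
 |\chi(t_0,x_0)\mathsf e|\ge\tfrac34[\chi\mathsf e]_{\alpha_0,t_0}.
\]
Let $\theta$ be the positive multiple of $\mathsf e$ for which $A_0=1/(8C_1)$.  Then
$|\theta|\le e^{-(\lambda_*T-o(1))/\ell^2}$, and \eqref{eq:bootstrap} gives
$A_0/4\le|\eta(t_0,x_0)|\le2A_0$.  On this fixed annulus, the continuous function
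$\eta\mapsto\|\cG_1(a\cdot\eta)-\mu\|_\TV$ has a positive minimum $c_*$.
\end{proof}

The threshold limits every estimator of the policy, including those that do not proceed
by estimating the model.

\begin{corollary}[Local minimax critical temperature]\label{cor:minimax}
Under the hypotheses of Theorem~\ref{thm:exact}, suppose that one observes
$\hat\theta_n\sim N(\theta,I/n)$.  Let $\tau_n\to0$ and
$\ell_{\tau_n}^2\log n\to\beta\in[0,\infty]$.  For a policy estimator $\hat\pi_n$, put
\[
 \mathcal R_n(\hat\pi_n)=\sup_{|\theta|\le n^{-1/2}}
 \E_\theta\,\dpol(\hat\pi_n,\pi_{\theta,\tau_n}).
\]
If $\beta>2\lambda_*T$, then $\mathcal R_n(\pi_{\hat\theta_n,\tau_n})\to0$.  If
$\beta<2\lambda_*T$, then $\liminf_n\mathcal R_n(\hat\pi_n)\ge c_*/2$ for every sequence of
estimators.
\end{corollary}

\begin{proof}
In the first case, $\sqrt n\,e^{-(\lambda_*T+\epsilon)/\ell_{\tau_n}^2}\to\infty$ for small
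$\epsilon$.  Both $\theta$ and $\hat\theta_n$ then lie in the first ball of
Theorem~\ref{thm:exact}(ii) with probability tending to one, uniformly in $\theta$.  Since
$\dpol\le2$, the risk tends to zero.

In the second case, that theorem provides $\theta_n=o(n^{-1/2})$ with
$\dpol(\pi_{\theta_n,\tau_n},\mu)\ge c_*-o(1)$.  Le Cam's two-point argument
\cite[Chapter~2]{Tsybakov} gives
\[
 \E_0\,\dpol(\hat\pi_n,\mu)+\E_{\theta_n}\dpol(\hat\pi_n,\pi_{\theta_n,\tau_n})
 \ge(c_*-o(1))\int\min\{d\Pp_0,d\Pp_{\theta_n}\},
\]
and the last integral tends to one.
\end{proof}

\subsection{Every nonzero feedback matrix is unstable}

The trigonometric model of \cite[Section~5.2]{Wu} has drift $a$ and running reward
$\sin(x-y)^\top Ka$, where $K\in\R^{d\times d}$ and the sine is taken componentwise.  At
zero terminal reward it is $M_0$ with $\phi(u,w)=K^\top\sin w$.  We take unit volatility.
A volatility $\sigma>0$ is removed by dividing states and actions by $\sigma$, which leaves
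$J_{\phi^0}$ unchanged.  Define
\[
 \mathfrak s(K)=\sup\Bigl\{\Re s-\tfrac12|\xi|^2:\ s\in\mathbb C,\ \xi\in\R^d,\
 \det\bigl(s^2I-sK+\xi\xi^\top K\bigr)=0\Bigr\}.
\]

\begin{theorem}[State-dependent susceptibility]\label{thm:matrix}
For every $K\ne0$ we have $\mathfrak s(K)>0$.  Theorem~\ref{thm:exact} and
Corollary~\ref{cor:minimax} apply to the trigonometric model with $\ell_\tau^2=\tau$ and
$\lambda_*=v\mathfrak s(K)$.  In particular,
\[
 \lim_{\tau\downarrow0}\tau\log\|D\Psi_\tau(M_0)\|=v\,\mathfrak s(K)\,T .
\]
If $K$ is symmetric, then $\mathfrak s(K)=\max\{\lambda_{\max}(K),-\lambda_{\min}(K)/8\}$.
If $K_{21}=1$ is the only nonzero entry, then $\mathfrak s(K)=1/4$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass:scaling} holds with the linear modulus and $\phi^0=K^\top w$.  We have
\[
 \int u^{-1}\Gamma_u(w)\,ww^\top e^{\ii\xi\cdot w}\,dw=(I-u\xi\xi^\top)e^{-u|\xi|^2/2}.
\]
With $s=\zeta+|\xi|^2/2$, this gives $\hat J_{\phi^0}=v(s^{-1}I-s^{-2}\xi\xi^\top)K$.
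Replacing $(s,\xi)$ by $(vs,\sqrt v\,\xi)$ shows that $\lambda_*=v\mathfrak s(K)$.  If $s$
is neither zero nor an eigenvalue of $K$, the rank-one determinant formula reduces the
equation defining $\mathfrak s(K)$ to
\begin{equation}\label{eq:dispersion}
 s+\xi^\top K(sI-K)^{-1}\xi=0 .
\end{equation}

Suppose first that $K$ is not nilpotent.  Choose a unit vector $e$ in the range of $K^d$,
an invariant subspace on which $K$ is invertible.  Then $e^\top K(sI-K)^{-1}e$ extends
analytically to $s=0$, with value $-1$.  For $\xi=\sqrt\epsilon\,e$, the implicit-function
theorem gives a root $s=\epsilon+O(\epsilon^2)$ of \eqref{eq:dispersion}.  Its real part
exceeds $|\xi|^2/2=\epsilon/2$ when $\epsilon>0$ is small.

Suppose next that $K\ne0$ is nilpotent.  Choose $e_1$ such that $e_2=Ke_1\ne0$ and
$Ke_2=0$.  For large $c$, the vector $e=e_1-ce_2$ satisfies $K^2e=0$ and $e^\top Ke<0$.
For $\xi=\epsilon e$, equation \eqref{eq:dispersion} reads $s^2=-\epsilon^2e^\top Ke$.  Its
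positive root is of order $\epsilon$, so it exceeds $|\xi|^2/2$ for small $\epsilon$.  Thus
$\mathfrak s(K)>0$ in both cases.

Let $K$ be symmetric.  Put $k_+=\max\{\lambda_{\max},0\}$ and
$k_-=\max\{-\lambda_{\min},0\}$.  Taking $\xi=0$ gives $\mathfrak s(K)\ge k_+$.  If
$k_->0$, let $\xi$ be an eigenvector for $-k_-$ with $|\xi|^2=3k_-/4$, and let $s=k_-/2$.
Then $(s^2I-sK+\xi\xi^\top K)\xi=0$, so $\mathfrak s(K)\ge k_-/8$.  Conversely, consider a
root with $x=\Re s>k_+$.  Taking real parts in \eqref{eq:dispersion} in an orthonormal
eigenbasis gives $x\le|\xi|^2k_-/(x+k_-)$.  Hence $k_->0$ and
\[
 x-\frac{|\xi|^2}2\le\frac x2-\frac{x^2}{2k_-}\le\frac{k_-}8 .
\]
All other roots contribute at most $k_+$, which proves the formula.

For the single edge, the nonzero roots satisfy $s^2=-\xi_1\xi_2$.  Thus
$\Re s\le|\xi|/\sqrt2$, with equality when $\xi$ is a multiple of $(1,-1,0,\dots,0)$ and
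$s>0$.  The maximum of $|\xi|/\sqrt2-|\xi|^2/2$ is $1/4$.
\end{proof}

This is consistent with the path--cycle dichotomy in \cite[Corollary~5.4]{Wu}.  The
perturbations used there excite only the frequency $\xi=0$, where the return matrix is a
multiple of $K$.  At other frequencies, the gradient of the heat kernel adds the term
$\xi\xi^\top K$.  When all coordinates of $\xi$ are nonzero, this term closes a cycle out
of a single edge.

The constant can also be computed for the exponent $2/3$.

\begin{corollary}[Dependence on the reference time only]\label{cor:time-only}
Let $d=1$ and $\phi(u,w)=u$, so that $M_0$ has the running reward $(t-\vartheta)a$.  Then
\[
 \lim_{\tau\downarrow0}\tau^{2/3}\log\|D\Psi_\tau(M_0)\|=\tfrac38v^{2/3}T,
\]
and the critical temperature in Corollary~\ref{cor:minimax} is
$v\{3T/(4\log n)\}^{3/2}$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:scaling} holds with the quadratic modulus, so $\ell_\tau^2=\tau^{2/3}$
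and $\phi^0=\phi$.  We have $\hat J_{\phi^0}=\ii v\xi(\zeta+\xi^2/2)^{-2}$.  Hence
\[
 \lambda_*=\max_{\xi>0}\bigl\{\sqrt{v\xi/2}-\xi^2/2\bigr\}=\tfrac38v^{2/3},
\]
with the maximum at $\xi=v^{1/3}/2$.  Apply Theorem~\ref{thm:exact} and
Corollary~\ref{cor:minimax}.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the class studied here, the worst-case conditioning at low temperature is set by how
quickly the preferences of nearby selves separate.  The equation $\ell\omega(\ell)=\tau$
gives the order of the exponent, and it also gives the spatial scale of the errors that
realize it in our examples.  Since that scale tends to zero, a test with spatially
homogeneous perturbations can miss the instability altogether.

Several questions are not settled.  The exact constants and the nonlinear and minimax
thresholds are proved only for the tied translation-invariant models of
Section~\ref{sec:exact}, and they concern suprema over time and state.  The exponent $2/3$
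is attained by a reward that depends smoothly on the reference time.  For the narrower
class in which a single discount function multiplies all payoffs, we prove it only as an
upper bound.  Finally, all our estimates use an uncontrolled, nondegenerate diffusion
matrix.

\begin{thebibliography}{99}
\small

\bibitem{ArensSinger}
R.~Arens and I.~M. Singer, \emph{Generalized analytic functions}, Trans. Amer. Math. Soc.,
81 (1956), pp.~379--393.

\bibitem{BKM}
T.~Bj\"ork, M.~Khapko, and A.~Murgoci, \emph{On time-inconsistent stochastic control in
continuous time}, Finance Stoch., 21 (2017), pp.~331--360.

\bibitem{Desmettre}
S.~Desmettre, \emph{Quantitative convergence of Markov equilibria for time-inconsistent
controlled diffusions}, preprint, arXiv:2610.18376, 2026.

\bibitem{Friedman}
A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{GuoStrauss}
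Y.~Guo and W.~A. Strauss, \emph{Instability of periodic BGK equilibria}, Comm. Pure Appl.
Math., 48 (1995), pp.~861--894.

\bibitem{HuangYuZhang}
Y.-J. Huang, X.~Yu, and K.~Zhang, \emph{Policy iteration achieves regularized equilibrium
under time inconsistency}, preprint, arXiv:2603.06145, 2026.

\bibitem{LeiPun}
Q.~Lei and C.~S. Pun, \emph{Nonlocal fully nonlinear parabolic differential equations
arising in time-inconsistent problems}, J. Differential Equations, 358 (2023),
pp.~339--385.

\bibitem{Oskolkov}
K.~I. Oskolkov, \emph{Approximation properties of summable functions on sets of full
measure}, Mat. Sb., 103(145) (1977), pp.~563--589.

\bibitem{ReisingerZhang}
C.~Reisinger and Y.~Zhang, \emph{Regularity and stability of feedback relaxed controls},
SIAM J. Control Optim., 59 (2021), pp.~3118--3151.

\bibitem{TangZhangZhou}
W.~Tang, Y.~P. Zhang, and X.~Y. Zhou, \emph{Exploratory HJB equations and their
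convergence}, SIAM J. Control Optim., 60 (2022), pp.~3191--3216.

\bibitem{Tomiyama}
J.~Tomiyama, \emph{Tensor products of commutative Banach algebras}, Tohoku Math. J., 12
(1960), pp.~147--154.

\bibitem{Tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{WangZariphopoulouZhou}
H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou, \emph{Reinforcement learning in continuous time
and space: A stochastic control approach}, J. Mach. Learn. Res., 21 (2020), paper 198.

\bibitem{WangYuZhangZhou}
Z.~Wang, X.~Yu, J.~Zhang, and Z.~Zhou, \emph{Equilibrium under time-inconsistency: A new
existence theory by vanishing entropy regularization}, preprint, arXiv:2603.10321, 2026.

\bibitem{Wojtkowski}
M.~Wojtkowski, \emph{Invariant families of cones and Lyapunov exponents}, Ergodic Theory
Dynam. Systems, 5 (1985), pp.~145--161.

\bibitem{Wu}
C.-H. Wu, \emph{Feedback cycles in exploratory equilibria}, preprint, arXiv:2607.18128,
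2026.

\bibitem{Yong}
J.~Yong, \emph{Time-inconsistent optimal control problems and the equilibrium HJB
equation}, Math. Control Relat. Fields, 2 (2012), pp.~271--329.

\end{thebibliography}

\end{document}
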